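# Exact Conditions for Uniform Linear Convergence of the Generalized Alternating Direction Method of Multipliers for Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alternating direction method of multipliers (ADMM) converges linearly on a solvable convex quadratic program for each relaxation factor $\alpha\in(0,2)$, but the general rate estimates degenerate as $\alpha\to2$. We determine when this loss can be avoided. The answer depends on the eigenvalues of modulus one of a single matrix. If they are all real, then $k$ iterations followed by one unrelaxed iteration give an error $O((1-\gamma\alpha)^k)$ for all $\alpha\in(0,2]$. For a fixed penalty parameter and a bounded set of initial points, the constants are independent of $\alpha$. If $-1$ is not an eigenvalue either, the last iteration is unnecessary, and local linear convergence extends slightly beyond $\alpha=2$. Both conditions are necessary. Strong convexity, strict complementarity, uniqueness, and rank conditions are not assumed.

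**Key words.** alternating direction method of multipliers, Peaceman–Rachford splitting, over-relaxation, linear convergence rate, quadratic program

**AMS subject classifications.** 90C20, 90C25, 65K10, 47H09

## 1. Introduction

The alternating direction method of multipliers (ADMM) of [9, 12] is a standard method for the separable convex model

$$\min\,\{f(x)+g(y)\}\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$

where $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$, and $b\in\mathbb R^l$. Its generalized form, due to Eckstein and Bertsekas [8], has a penalty parameter $\beta>0$ and a relaxation factor $\alpha>0$:

$$\begin{cases}
x^{k+1}\in\arg\min_x\big\{f(x)-x^TA^T\lambda^k+\frac\beta2\|Ax+By^k-b\|^2\big\},\\[2pt]
y^{k+1}\in\arg\min_y\big\{g(y)-y^TB^T\lambda^k+\frac\beta2\|\alpha Ax^{k+1}-(1-\alpha)(By^k-b)+By-b\|^2\big\},\\[2pt]
\lambda^{k+1}=\lambda^k-\beta\big(\alpha Ax^{k+1}-(1-\alpha)(By^k-b)+By^{k+1}-b\big).
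\end{cases}\tag{1.2}$$

The choice $\alpha=1$ gives the classical ADMM, and $\alpha=2$ gives the Peaceman–Rachford splitting method [18]. We study (1.2) for the quadratic program

$$\min\Big\{\tfrac12x^TQx+q^Tx+\tfrac12y^TRy+r^Ty\Big\}\quad\text{s.t.}\quad Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y.\tag{1.3}$$

Here $Q$ and $R$ are symmetric positive semidefinite, and $\mathcal X$ and $\mathcal Y$ are polyhedra whose indicator functions are included in $f$ and $g$. Throughout, (1.3) is assumed to have a solution and $\beta$ is fixed.

Han and Yuan [14, Theorem 3.2] proved local linear convergence for $\alpha\in(0,2)$ and $B$ of full column rank. Near the solution set, each iteration divides a weighted squared distance to that set by at least $1+\xi$. Their constant $\xi$ contains the factor $2-\alpha$, and their weight matrix is singular at $\alpha=2$. Boley [3] gave a spectral analysis under uniqueness and strict complementarity. Later work obtained global rates and treated piecewise linear-quadratic and more general models; see [1, 13, 24]. A recent treatment of all piecewise linear averaged operators is [23]. Its contraction factor for the generalized scheme also tends to one as $\alpha\to2$.

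This loss is sometimes real, since the method with $\alpha=2$ can fail to converge [22], although it converges in an ergodic sense [4]. On the other hand, if one function is both smooth and strongly convex and a rank condition holds, then $\alpha=2$ gives linear convergence and can be the best choice [6, 10, 11]. Factors beyond two are admissible in that setting [11], and also when both operators in the splitting are strongly monotone [19]. Spectral descriptions are available for two subspaces [2] and at nondegenerate solutions [7, 16]. Finally, Lins [17] showed that a convergent orbit of a piecewise affine nonexpansive map converges R-linearly. This applies at $\alpha=2$, but it neither decides whether the orbits converge nor controls the dependence on $\alpha$. We know of no earlier necessary and sufficient condition, covering degenerate instances of (1.3), for convergence at $\alpha=2$ or for a rate that is uniform up to this value.

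In this paper we give such conditions. They involve a matrix $\Theta$, defined in (2.10), which is formed from four orthogonal projections at any point in the relative interior of the primal-dual solution set. It does not depend on $\alpha$ or $\beta$. We prove the following.

(a) Suppose that $\Theta$ has no nonreal eigenvalue of modulus one. Then $k$ iterations with any $\alpha\in(0,2]$, followed by one iteration with $\alpha=1$, give an error $O((1-\gamma\alpha)^k)$. The constants are independent of $\alpha$ and uniform on bounded sets of initial points.

(b) If, in addition, $-1$ is not an eigenvalue, the same holds without the last iteration. Moreover, the method converges locally linearly for $\alpha\in[2,2+\eta]$, for some $\eta>0$.

(c) If the hypothesis of (a) or (b) fails, the corresponding sequence need not converge at $\alpha=2$, and the factor $2-\alpha$ cannot be removed from its rate.

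(d) For every solvable instance of (1.3) and every $\alpha\in(0,2)$, the error is eventually an explicit damped oscillation plus a remainder with R-linear factor at most $1-\gamma\alpha$, where $\gamma$ is independent of $\alpha$. The oscillation does not affect $Qx^k$ or $Ry^k$.

The conditions are easy to read off for the three applications listed in [14], with the splittings specified in Remark 3.1.

- Example 1 is the LASSO model $\min\frac12\|Dx-e\|^2+\nu\|x\|_1$, $\nu>0$. Statement (a) applies for every $D$. Statement (b) applies exactly when the columns $D_i$ with $|D_i^T(Dx^*-e)|<\nu$ are linearly independent, where $x^*$ is a solution.
- Example 2 is the anisotropic total variation model $\min\frac12\|Dx-e\|^2+\nu\|\nabla x\|_1$. Statement (a) applies whenever $D$ is injective, as in denoising.
- Example 3 is $\min\{\frac12x^TQx+q^Tx: Cx=c,\ x\ge0\}$ with $Q$ positive definite. Statement (a) always applies. Statement (b) applies exactly when the columns $C_i$ with $x_i^*=0$ span the range of $C$.

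Section 2 contains the reformulation and the facts on nonexpansive maps that we need. The results are proved in section 3, and section 4 concludes the paper.

## 2. Preliminaries

We first write (1.2) as a fixed-point iteration and then describe the possible limits of such an iteration.

### 2.1. Basic notation

The norm $\|\cdot\|$ is Euclidean, $\|x\|_Q^2=x^TQx$, and $P_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$. We write $\operatorname{Fix}\Phi$ for the fixed-point set of a map $\Phi$, and

$$\Phi_\alpha:=\Big(1-\frac\alpha2\Big)I+\frac\alpha2\Phi .$$

For a convex set $\mathcal C$ and $p\in\mathcal C$, we use the subspace

$$\operatorname{lin}(\mathcal C,p):=\{h:\ p\pm th\in\mathcal C\text{ for some }t>0\}.$$

Let $H$ be a closed proper convex function with conjugate $H^*$. If $\langle p-p',u-u'\rangle=0$, then

$$p\in\partial H(u),\ p'\in\partial H(u')\quad\Longleftrightarrow\quad p'\in\partial H(u),\ p\in\partial H(u').\tag{2.1}$$

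Indeed, the two nonnegative Fenchel–Young gaps on the left have the same sum as the two on the right.

### 2.2. A fixed-point reformulation of (1.2)

Define

$$F(s):=\inf\{f(x):Ax=s\},\qquad G(u):=\inf\{g(y):b-By=u\}.$$

Since (1.3) has a Lagrange multiplier, both functions have affine minorants. They are therefore closed, proper, convex, and piecewise linear-quadratic, and the infima are attained when finite [21, 11.32, 11.33]. By definition,

$$\begin{aligned}
A^T\mu\in\partial f(x)&\iff\mu\in\partial F(Ax)\ \text{ and }\ f(x)=F(Ax),\\
B^T\mu\in\partial g(y)&\iff-\mu\in\partial G(b-By)\ \text{ and }\ g(y)=G(b-By).
\end{aligned}\tag{2.2}$$

The proximal maps $J_F=(I+\partial F/\beta)^{-1}$ and $J_G=(I+\partial G/\beta)^{-1}$ are piecewise affine [21, 12.30]. Hence

$$W_F:=2J_F-I,\qquad W_G:=2J_G-I,\qquad T:=W_FW_G$$

are piecewise affine and nonexpansive.

Put $u^k:=b-By^k$ and $z^k:=u^k-\lambda^k/\beta$. Completing squares shows that the subproblems in (1.2) are solvable and that

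$$Ax^{k+1}=J_F(u^k+\lambda^k/\beta),\qquad z^{k+1}=z^k+\alpha(Ax^{k+1}-u^k),\qquad u^{k+1}=J_Gz^{k+1}.$$

We assume $B^T\lambda^0\in\partial g(y^0)$. This relation holds after one iteration from any point, and every $z^0\in\mathbb R^l$ arises from such a pair $(y^0,\lambda^0)$. We then have the well-known representation [8]

$$z^{k+1}=T_\alpha z^k,\qquad k\ge0 .\tag{2.3}$$

One iteration with $\alpha=1$, started from the $k$th iterate, produces

$$\hat z^k:=T_1z^k=z^k+\frac1\alpha(z^{k+1}-z^k).$$

The pairs $(b-By^*,\lambda^*)$ coming from primal-dual solutions of (1.3) form the convex set

$$\Omega^*=\{(u,\lambda):\lambda\in\partial F(u),\ -\lambda\in\partial G(u)\},$$

and $Z^*:=\operatorname{Fix}T=\{u-\lambda/\beta:(u,\lambda)\in\Omega^*\}$. For $a=u-\lambda/\beta$ with $(u,\lambda)\in\Omega^*$, monotonicity of $\partial G$ gives

$$\tfrac12\|z^k-a\|^2\le\|u^k-u\|^2+\beta^{-2}\|\lambda^k-\lambda\|^2\le\|z^k-a\|^2.\tag{2.4}$$

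Thus estimates for $z^k$ are equivalent to estimates for $(By^k,\lambda^k)$, with constants independent of $\alpha$. The same holds for $\hat z^k$ and the pair produced by the unrelaxed iteration.

### 2.3. Nonexpansive maps

The next lemma is a finite-dimensional form of classical results on limit sets; see [5, 15]. We include a proof.

**Lemma 2.1.** *Let $K$ be the set of all cluster points of all orbits of $T$.*

(i) *$K$ is closed and convex, $Z^*\subseteq K$, and $\operatorname{dist}(T^kz,K)\to0$ for every $z$.*

(ii) *$T$ is an affine isometry of $K$ into itself. Its linear part $U$ is an orthogonal map of $\mathcal E:=\operatorname{span}(K-K)$.*

(iii) *Let $O$ be the orthogonal complement of $\ker(I-U)$ in $\mathcal E$. Then $O\perp Z^*-Z^*$, and each point of $K$ has the form $a+o$ with $a\in Z^*$ and $o\in O$. For such a point and $\alpha\in(0,2]$,*

$$T_\alpha^k(a+o)=a+U_\alpha^ko\in K.\tag{2.5}$$

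*Proof.* The maps $T^k$ are nonexpansive and have a common fixed point. By the Arzelà–Ascoli theorem, there are indices $k_i$ with $n_i:=k_{i+1}-k_i\to\infty$ such that $T^{k_i}\to\Phi$ locally uniformly. Along a subsequence, $T^{n_i}\to\Pi$ locally uniformly as well. The map $\Pi$ is nonexpansive, commutes with $T$, and satisfies $\Pi\Phi=\Phi$.

Consequently $\operatorname{Fix}\Pi$ is closed, convex, and $T$-invariant, and it contains $Z^*$ and every $\Phi z$. The sequence $\operatorname{dist}(T^kz,\operatorname{Fix}\Pi)$ is nonincreasing, so it tends to zero. This gives $K\subseteq\operatorname{Fix}\Pi$. Conversely, each point of $\operatorname{Fix}\Pi$ is a cluster point of its own orbit. Hence $K=\operatorname{Fix}\Pi$, and (i) follows.

For $w,w'\in K$, the sequence $\|T^kw-T^kw'\|$ is nonincreasing and has $\|w-w'\|$ as a cluster point. It is therefore constant. An isometry between subsets of Euclidean space is affine if its domain is convex, which proves (ii).

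Finally, $Z^*-Z^*\subseteq\ker(I-U)$. For $a_0\in Z^*$ and $w\in K$, the Cesàro means of $T^kw$ converge to $a:=a_0+P_{\ker(I-U)}(w-a_0)$. This point lies in $K$ and is fixed by $T$, and $w-a\in O$. Formula (2.5) follows from (ii) and the convexity of $K$. ∎

In particular, $\operatorname{dist}(z^k,K)$ is nonincreasing for $\alpha\in(0,2]$. This distance controls the quadratic terms of (1.3).

**Lemma 2.2.** *For every solution $(x^*,y^*)$ of* (1.3),

$$\|x^{k+1}-x^*\|_Q^2+\|y^k-y^*\|_R^2\le\frac\beta4\operatorname{dist}^2(z^k,K).\tag{2.6}$$

*Proof.* Say that $(x,y)$ is associated with $z$ if, with $u=J_Gz$ and $s=J_FW_Gz$,

$$b-By=u,\quad\beta B^T(u-z)\in\partial g(y),\quad Ax=s,\quad\beta A^T(W_Gz-s)\in\partial f(x).$$

By (2.2), every $z$ has an associated pair. The pair $(x^{k+1},y^k)$ is associated with $z^k$, and $(x^*,y^*)$ is associated with some $a\in Z^*$. For pairs associated with $z$ and $z'$, monotonicity of the normal cone of $\mathcal Y$ gives

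$$\|y-y'\|_R^2\le\beta\langle u-u',(z-u)-(z'-u')\rangle=\frac\beta4\big(\|z-z'\|^2-\|W_Gz-W_Gz'\|^2\big).$$

Adding the analogous inequality for $x$, we obtain

$$\|x-x'\|_Q^2+\|y-y'\|_R^2\le\frac\beta4\big(\|z-z'\|^2-\|Tz-Tz'\|^2\big).$$

The right-hand side vanishes for the points $P_Kz^k$ and $a$. For the points $z^k$ and $P_Kz^k$, it is at most $\frac\beta4\operatorname{dist}^2(z^k,K)$. The triangle inequality now gives (2.6). ∎

We also need an elementary splitting property.

**Lemma 2.3.** *Let $S$ be a nonexpansive map of a Euclidean space whose restriction to a subspace $V$ is an orthogonal map of $V$. Then $S(V^\perp)\subseteq V^\perp$, and $S(v+h)=Sv+Sh$ for $v\in V$ and $h\in V^\perp$.*

*Proof.* Expand $\|Sz-tSv\|^2\le\|z-tv\|^2$ and let $t\to\pm\infty$. This gives $\langle Sz,Sv\rangle=\langle z,v\rangle$ for all $v\in V$, that is, $P_VS=SP_V$. Thus $Sh\in V^\perp$. Moreover, $S(v+h)-Sh$ has norm at most $\|v\|$, and its component in $V$ is $Sv$. Its other component must vanish. ∎

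### 2.4. Piecewise affine maps

Let $\Phi$ be piecewise affine and nonexpansive, and let $a\in\operatorname{Fix}\Phi$. The *tangent map*

$$Sh:=\lim_{t\downarrow0}\frac{\Phi(a+th)-a}{t}$$

is piecewise linear, positively homogeneous, and nonexpansive. There is $\epsilon_a>0$ such that

$$\Phi(a+h)=a+Sh,\qquad\operatorname{dist}(a+h,\operatorname{Fix}\Phi)=\operatorname{dist}(h,\operatorname{Fix}S)\qquad\text{if }\|h\|\le\epsilon_a.\tag{2.7}$$

The second equality follows from the first because projection onto a convex set containing the center of a ball maps that ball into itself. The ball is also invariant under $\Phi_\alpha$ for $\alpha\in(0,2]$. Only finitely many tangent maps occur as $a$ varies, since $S$ is determined by the pieces containing $a$ and their inequalities active at $a$.

By Robinson's theorem on polyhedral multifunctions [20], for each bounded set $\mathcal B$ there is $\tau\ge1$ such that $\operatorname{dist}(z,Z^*)\le\tau\|z-Tz\|$ on $\mathcal B$. We combine this with the standard inequality

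$$\|\Phi_\alpha z-a\|^2\le\|z-a\|^2-\frac{\alpha(2-\alpha)}4\|z-\Phi z\|^2,\qquad a\in\operatorname{Fix}\Phi,\ \alpha\in(0,2].\tag{2.8}$$

The result is the known type of estimate [14, 23]

$$\operatorname{dist}(T_\alpha z,Z^*)\le\Big(1-\frac{\alpha(2-\alpha)}{8\tau^2}\Big)\operatorname{dist}(z,Z^*),\qquad z\in\mathcal B,\ \alpha\in(0,2].\tag{2.9}$$

We shall use it only for $\alpha$ bounded away from two.

### 2.5. Oscillating lines and planes

Let $(u,\lambda)\in\Omega^*$ and $a=u-\lambda/\beta$. Define

$$\begin{aligned}
M_F&:=\operatorname{lin}(\partial F^*(\lambda),u),&N_F&:=\operatorname{lin}(\partial F(u),\lambda),\\
M_G&:=\operatorname{lin}(\partial G^*(-\lambda),u),&N_G&:=\operatorname{lin}(\partial G(u),-\lambda).
\end{aligned}$$

Along $M_F$, the point can move both ways while the subgradient of $F$ stays fixed. Along $N_F$, the subgradient can move both ways while the point stays fixed. Monotonicity gives $M_F\perp N_F$ and $M_G\perp N_G$. Put

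$$\Theta(a):=(P_{M_F}-P_{N_F})(P_{M_G}-P_{N_G}).\tag{2.10}$$

An *oscillating line* at $a$ is a one-dimensional subspace of $M_F\cap N_G$ or of $N_F\cap M_G$. We assign it the angle $\theta=\pi/2$.

An *oscillating plane* at $a$ is a two-dimensional subspace that meets $M_F,N_F,M_G,N_G$ in four distinct lines. Its angle $\theta\in(0,\pi/2)$ is the angle between its intersections with $M_F$ and $M_G$.

We say that (1.3) has an oscillating line or plane if there is one at some solution. These objects depend only on $(u,\lambda)$, and not on $\alpha$ or $\beta$.

## 3. Uniform linear convergence of ADMM for (1.3)

We first identify the space $O$ of Lemma 2.1, which yields the necessity of our conditions in Theorem 3.1. We then estimate the distance to $K$ uniformly in $\alpha$. For $a\in Z^*$, let

$$O_a:=\{o\in O:\ a+to\in K\text{ for some }t>0\}.$$

**Lemma 3.1.** *Let $a\in Z^*$.*

(i) *$O_a$ is the span of the oscillating lines and planes at $a$, and $U=\Theta(a)$ on $O_a$. On an oscillating line, $U=-I$. On an oscillating plane of angle $\theta$, $U$ is a rotation through $2\theta$.*

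(ii) *There is an oscillating line at $a$ if and only if $-1$ is an eigenvalue of $\Theta(a)$. There is an oscillating plane at $a$ if and only if $\Theta(a)$ has a nonreal eigenvalue of modulus one.*

(iii) *If $a$ is in the relative interior of $Z^*$, then $O_a=O$.*

*Proof.* We first show that the $U$-invariant convex cone $O_a$ is a subspace. Choose a ball relative to its span that is contained in $O_a$, and let $o$ be its center. The balls of the same radius about $U^ko$ lie in $O_a$, and so do those about the Cesàro means of $U^ko$. These means tend to zero. Hence zero is a relative interior point of the cone, which is therefore a subspace.

Let $(u,\lambda)\in\Omega^*$ correspond to $a$. For small $m\in M_G$ and $n\in N_G$, (2.1) gives $-\lambda+\beta n\in\partial G(u+m)$. Thus

$$W_G(a+m+n)=W_Ga+m-n.$$

Likewise, $W_F(W_Ga+m'+n')=a+m'-n'$ for small $m'\in M_F$ and $n'\in N_F$. Near zero, the map $o\mapsto T(a+o)-a$ is consequently $-I$ on an oscillating line. On an oscillating plane it is the product of two reflections, hence a rotation through $2\theta$. In both cases $a+o$ is a cluster point of its own orbit, and the Cesàro limit of that orbit is $a$. So all oscillating lines and planes at $a$ lie in $O_a$, and $U$ acts on them as stated.

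Conversely, let $o\in O_a$, scaled so that $a\pm o\in K$. Since $T$ is isometric on $K$ and both its factors are nonexpansive, $W_G$ is an affine isometry on $K$, and $W_F$ is an affine isometry on $W_GK$. Put $m:=J_G(a+o)-u$ and $n:=o-m$. As $J_G$ is affine on $K$,

$$-\lambda\pm\beta n\in\partial G(u\pm m),$$

with matching signs. The isometry property gives $\|m-n\|=\|m+n\|$, so $m\perp n$. By (2.1), $m\in M_G$ and $n\in N_G$. The same argument for $F$ gives $m-n=m'+n'$ and $Uo=m'-n'$, with $m'\in M_F$ and $n'\in N_F$. Hence $Uo=\Theta(a)o$. In particular, $O_a$ is spanned by real and imaginary parts of eigenvectors of $\Theta(a)$ with eigenvalues $e^{2i\theta}$, $0<\theta<\pi$.

Now let $o\in\mathbb C^l$ be any eigenvector of $\Theta(a)$ with such an eigenvalue, and complexify the four subspaces. Each factor $P_M-P_N$ in (2.10) is nonexpansive and preserves the norm only on $M\oplus N$. Therefore

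$$o=m+n,\qquad m-n=m'+n',\qquad e^{2i\theta}o=m'-n',$$

with $m,n,m',n'$ in $M_G,N_G,M_F,N_F$, respectively. Solving for $m'$ and $n'$ gives

$$m'=e^{i\theta}\big(\cos\theta\,m+\sin\theta\,(in)\big),\qquad n'=-ie^{i\theta}\big(\sin\theta\,m-\cos\theta\,(in)\big).$$

Let $(m_1,n_1)$ and $(m_2,n_2)$ be the real and imaginary parts of $(m,in)$. These pairs belong to $M_G\times N_G$, are not both zero, and satisfy

$$\cos\theta\,m_j+\sin\theta\,n_j\in M_F,\qquad\sin\theta\,m_j-\cos\theta\,n_j\in N_F.\tag{3.1}$$

If $\theta=\pi/2$, each nonzero $m_j$ or $n_j$ spans an oscillating line. Otherwise, the orthogonality of the two vectors in (3.1) gives $\|m_j\|=\|n_j\|$, and each nonzero pair $(m_j,n_j)$ spans an oscillating plane. The real and imaginary parts of $o$ lie in the span of $m_1,m_2,n_1,n_2$. This proves (i) and (ii).

For (iii), let $a'+o\in K$ with $a'\in Z^*$ and $o\in O$. There are $a''\in Z^*$ and $t\in(0,1)$ with $a=ta'+(1-t)a''$. Then $a+to\in K$, so $o\in O_a$. Such vectors $o$ span $O$. ∎

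It follows that (1.3) has no oscillating plane exactly when $U=-I$ on $O$. It has neither oscillating lines nor planes exactly when $K=Z^*$. Both properties can be tested with $\Theta(a)$ at a single relative interior point, although $T$ need not be differentiable there.

**Theorem 3.1.**

(i) *Let $V$ be an oscillating line or plane of angle $\theta$ at $a$. There is $\rho>0$ with the following property. If $\alpha>0$, $z^k\in a+V$, and $\|z^k-a\|\le\rho$, then $z^{k+1}\in a+V$ and*

$$\begin{gathered}
\operatorname{dist}^2(z^{k+1},Z^*)=\big(1-\alpha(2-\alpha)\sin^2\theta\big)\operatorname{dist}^2(z^k,Z^*),\\
\operatorname{dist}(z^k,Z^*)=\|z^k-a\|,\qquad\operatorname{dist}(\hat z^k,Z^*)=\cos\theta\,\|z^k-a\|.
\end{gathered}\tag{3.2}$$

(ii) *Let $\alpha=2$. The sequence $\{\hat z^k\}$ converges for every $z^0$ if and only if* (1.3) *has no oscillating plane. The sequence $\{z^k\}$ converges for every $z^0$ if and only if* (1.3) *has neither oscillating lines nor planes. In these cases the limits belong to $Z^*$.*

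*Proof.* By Lemma 3.1, $T_\alpha(a+o)=a+U_\alpha o$ for all $o\in V$ in some ball about zero. On $V$, the map $U_\alpha$ multiplies squared norms by

$$\Big|1-\frac\alpha2+\frac\alpha2e^{2i\theta}\Big|^2=1-\alpha(2-\alpha)\sin^2\theta .$$

Since $V\perp Z^*-a$, assertion (i) follows. For $\alpha=2$ and small nonzero $o\in V$, the sequence $z^k=a+U^ko$ does not converge. If $V$ is a plane, neither does $\hat z^k=a+U^kU_1o$. This proves necessity in (ii).

Suppose that there is no oscillating plane, and let $\alpha\in(0,2]$. Write $P_Kz^k=a+o$ as in Lemma 2.1. Since $U=-I$ on $O$, we have $T_1T_\alpha^j(a+o)=a$ for all $j\ge0$. Nonexpansiveness gives $\|\hat z^{k+j}-a\|\le\operatorname{dist}(z^k,K)$, and thus

$$\operatorname{dist}(\hat z^k,Z^*)\le\operatorname{dist}(z^k,K),\qquad\|\hat z^{k+j}-\hat z^k\|\le2\operatorname{dist}(z^k,K).\tag{3.3}$$

If there is no oscillating line either, then $o=0$, and (3.3) also holds with $z$ in place of $\hat z$. Sufficiency follows from Lemma 2.1(i). ∎

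By (3.2), an oscillating line or plane makes the factor $2-\alpha$ in (2.9) unavoidable, and it makes $Z^*$ unstable for every $\alpha>2$.

We turn to upper bounds. The next lemma is a version of Lins's theorem [17] that is uniform in the initial point and relative to the distance from the fixed-point set.

**Lemma 3.2.** *Let $\Phi$ be a piecewise affine nonexpansive map of a Euclidean space, all of whose orbits converge. For every bounded set $\mathcal B$ there is $N\ge1$ such that*

$$\operatorname{dist}(\Phi^Nz,\operatorname{Fix}\Phi)\le\tfrac14\operatorname{dist}(z,\operatorname{Fix}\Phi)\qquad\forall z\in\mathcal B.\tag{3.4}$$

*If $\Phi$ is positively homogeneous, one $N$ works on the whole space.*

*Proof.* Inequality (3.4) persists when $N$ is increased. By compactness, it suffices to find an $N$ for a neighborhood of each point. At a point that is not fixed, choose $N$ so that the inequality is strict and use continuity. At a fixed point, (2.7) reduces the question to the tangent map. Its orbits all converge, by (2.7) and homogeneity. It therefore remains to prove the last assertion.

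We use induction on the dimension, the case of dimension zero being trivial. Let $S$ be a positively homogeneous map satisfying the hypotheses. It suffices to establish (3.4) for $S$ near each unit vector $h$. As before, only $h\in\operatorname{Fix}S$ needs attention, and we may replace $S$ by its tangent map $S'$ at $h$.

Since $S$ fixes the ray through $h$, the map $S'$ fixes the whole line $\mathbb Rh$. By Lemma 2.3, $S'$ is the orthogonal direct sum of the identity on this line and a map $S''$ of $h^\perp$. The map $S''$ is positively homogeneous and satisfies the hypotheses. By induction, (3.4) holds everywhere for $S''$, and hence for $S'$. ∎

If there is no oscillating plane, then $K=\operatorname{Fix}T^2$, and Lemma 3.2 will give a rate for $\alpha=2$. Continuity in $\alpha$ does not extend this rate, because $\|T_\alpha z-Tz\|$ is proportional to the amplitude of the oscillation and can be much larger than $\operatorname{dist}(z,K)$. We therefore compare the deviations from two different reference orbits in $K$.

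**Lemma 3.3.** *Suppose that* (1.3) *has no oscillating plane, and let $\mathcal B$ be a closed ball centered in $Z^*$. There are $\alpha_1\in(1,2)$ and $N_1\ge1$ such that*

$$\operatorname{dist}(T_\alpha^{N_1}z,K)\le\tfrac12\operatorname{dist}(z,K)\qquad\forall z\in\mathcal B,\ \alpha\in[\alpha_1,2].\tag{3.5}$$

*Proof.* Every orbit of $T^2$ has a cluster point in $K=\operatorname{Fix}T^2$, and so converges by nonexpansiveness. Lemma 3.2 gives an even $N$ such that

$$\operatorname{dist}(T^Nz,K)\le\tfrac14\operatorname{dist}(z,K)\qquad\forall z\in\mathcal B.\tag{3.6}$$

Set

$$J:=128N^3,\qquad N_1:=J+N,\qquad\alpha_1:=2-\frac1{16N}.$$

The case $\alpha=2$ follows from (3.6), so let $\alpha\in[\alpha_1,2)$ and $\sigma:=\alpha-1\in(0,1)$.

Fix $z\in\mathcal B$, put $d:=\operatorname{dist}(z,K)$, and write $P_Kz=a+o$ as in Lemma 2.1. For $|t|\le1$, we have $a+to\in K$ and $T(a+to)=a-to$. Define

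$$D_t(h):=T(a+to+h)-(a-to).$$

Each $D_t$ is nonexpansive and fixes zero. We claim that

$$\|D_t(h)-D_{t'}(h)\|^2\le\frac{2|t-t'|}{s}\,d^2\qquad\text{if }\|h\|\le d,\quad|t|,|t'|\le1-s,\quad s>0.\tag{3.7}$$

To see this, compare $a+to+h$ with $a+(t\pm s)o$. Nonexpansiveness gives $\|D_t(h)\pm so\|^2\le\|h\mp so\|^2$, whence

$$|\langle D_t(h)+h,o\rangle|\le\frac{d^2}{2s}.$$

The same bound holds for $t'$. Comparing $a+to+h$ with $a+t'o+h$ gives

$$\|D_t(h)-D_{t'}(h)\|^2\le2(t-t')\langle D_t(h)-D_{t'}(h),o\rangle,$$

and (3.7) follows.

We now follow the orbits of $\bar z:=T_\alpha^Jz\in\mathcal B$ under $T_\alpha$ and under $T$. For $0\le i\le N$, write

$$T_\alpha^i\bar z=a+t_io+h_i,\qquad T^i\bar z=a+t_i'o+h_i',$$

where $t_i:=(-\sigma)^{J+i}$ and $t_i':=(-1)^i(-\sigma)^J$. Then $h_0=h_0'$. By (2.5) and nonexpansiveness, $\|h_i\|\le d$ and $\|h_i'\|\le d$. Moreover,

$$h_{i+1}=\Big(1-\frac\alpha2\Big)h_i+\frac\alpha2D_{t_i}(h_i),\qquad h_{i+1}'=D_{t_i'}(h_i').$$

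We apply (3.7) with $s=1-\sigma^J$. Since $s\ge J\sigma^J(1-\sigma)$ and $|t_i-t_i'|\le N\sigma^J(1-\sigma)$, we obtain

$$\|h_{i+1}-h_{i+1}'\|\le\|h_i-h_i'\|+(2-\alpha)d+\sqrt{2N/J}\,d .$$

Summation gives

$$\|h_N-h_N'\|\le\frac d{16}+\frac d8.\tag{3.8}$$

Write $P_KT^N\bar z=a+t_N'o+p$. Nonexpansiveness of $P_K$ gives $\|p\|\le d$, and (3.6) gives $\|h_N'-p\|\le d/4$. Since $t_N=\sigma^Nt_N'$, the point

$$a+t_No+\sigma^Np=(1-\sigma^N)a+\sigma^NP_KT^N\bar z$$

belongs to $K$. Using (3.8) and $1-\sigma^N\le N(2-\alpha)\le1/16$, we conclude that

$$\operatorname{dist}(T_\alpha^{N_1}z,K)\le\|h_N-\sigma^Np\|\le\frac{3d}{16}+\frac d4+\frac d{16}=\frac d2 .\qquad∎$$

We can now state the main result. By Theorem 3.1, the hypothesis of each part is also necessary for its conclusion.

**Theorem 3.2.** *Let $\{z^k\}$ be generated by* (1.2) *for the solvable problem* (1.3), *and let $(x^*,y^*)$ be a solution.*

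(i) *Suppose that* (1.3) *has no oscillating plane. For every bounded set $\mathcal B$ there is $\gamma\in(0,\frac12)$ with the following property. For all $z^0\in\mathcal B$ and all $\alpha\in(0,2]$, the sequence $\{\hat z^k\}$ converges to some $z^\infty\in Z^*$, and for all $k\ge0$,*

$$\|\hat z^k-z^\infty\|\le4(1-\gamma\alpha)^k\operatorname{dist}(z^0,Z^*),\tag{3.9}$$

$$\|x^{k+1}-x^*\|_Q^2+\|y^k-y^*\|_R^2\le\beta(1-\gamma\alpha)^{2k}\operatorname{dist}^2(z^0,Z^*).\tag{3.10}$$

(ii) *Suppose that* (1.3) *has neither oscillating planes nor lines. Then* (3.9) *also holds with $z^k$ in place of $\hat z^k$. Moreover, there are $\eta>0$, $L>0$, $\varrho\in(0,1)$, and an open set $\mathcal N\supseteq Z^*$ such that, for all $z^0\in\mathcal N$ and $\alpha\in[2,2+\eta]$, the sequence $\{z^k\}$ converges to some $z^\infty\in Z^*$ and*

$$\|z^k-z^\infty\|\le L\varrho^k\operatorname{dist}(z^0,Z^*).\tag{3.11}$$

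*Proof.* Enlarge $\mathcal B$ to a closed ball centered in $Z^*$. It is invariant under $T_\alpha$ for $\alpha\in(0,2]$. Take $\alpha_1,N_1$ from Lemma 3.3 and $\tau$ from (2.9), and put

$$\gamma:=\min\Big\{\frac{2-\alpha_1}{8\tau^2},\ \frac{1-2^{-1/N_1}}2\Big\}.\tag{3.12}$$

For $\alpha\le\alpha_1$, use (2.9) and $Z^*\subseteq K$. For $\alpha\in[\alpha_1,2]$, use (3.5) and the monotonicity of $\operatorname{dist}(z^k,K)$. In both cases,

$$\operatorname{dist}(z^k,K)\le2(1-\gamma\alpha)^k\operatorname{dist}(z^0,Z^*).$$

Together with (3.3) and (2.6), this proves (i) and the first assertion of (ii).

For the second assertion, all orbits of $T$ converge by Theorem 3.1, and hence so do all orbits of its finitely many tangent maps. Lemma 3.2 gives one $N$ for all these maps. Choose $\eta\in(0,1)$ with $(1+\eta)^N\le5/4$.

Let $S$ be the tangent map at $a\in Z^*$, put $d(h):=\operatorname{dist}(h,\operatorname{Fix}S)$, and let $\alpha\in[2,2+\eta]$. From $\|Sh-h\|\le2d(h)$ we obtain

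$$\|S_\alpha h-Sh\|\le\eta\,d(h),\qquad d(S_\alpha h)\le(1+\eta)d(h),\qquad\|S_\alpha h-h\|\le3d(h).$$

Since $S$ is nonexpansive,

$$\|S_\alpha^Nh-S^Nh\|\le\sum_{j<N}\eta(1+\eta)^jd(h)\le\tfrac14d(h).$$

Hence $d(S_\alpha^Nh)\le\frac12d(h)$, and $d(S_\alpha^kh)\le\frac52\varrho^kd(h)$ with $\varrho:=2^{-1/N}$. Set $L:=15/(2-2\varrho)$. The total length of the orbit after its $k$th point is then at most $L\varrho^kd(h)$. In particular, the orbit converges to a point of $\operatorname{Fix}S$, and $\|S_\alpha^kh\|\le(1+L)\|h\|$.

If $\|z^0-a\|<\epsilon_a/(1+L)$, then (2.7) gives $z^k=a+S_\alpha^k(z^0-a)$ for all $k$, and (3.11) follows. Take $\mathcal N$ to be the union of these open balls. ∎

**Corollary 3.1.** *Theorem* 3.2(i) *applies under any one of the following conditions: $Q$ is positive definite; $R$ is positive definite; $\mathcal X=\mathbb R^n$ and $A$ has full row rank; $\mathcal Y=\mathbb R^m$ and $B$ has full row rank.*

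*Proof.* By (2.2), at a solution we have

$$\partial F^*(\lambda)=A\arg\min_x\{f(x)-\lambda^TAx\},\qquad\partial F(u)=\{\mu:A^T\mu\in\partial f(x^*)\}.$$

The first set is a singleton if $Q$ is positive definite. The second is a singleton if $\mathcal X=\mathbb R^n$ and $A$ has full row rank. The same reasoning applies to $G$. In each case one of $M_F,N_F,M_G,N_G$ is zero, which excludes oscillating planes. ∎

In particular, if $Q$ is positive definite, (3.10) shows that $x^k$ itself converges linearly, uniformly up to $\alpha=2$, even when $(y^k,\lambda^k)$ fails to converge at $\alpha=2$.

*Remark* 3.1. We verify the examples of section 1. In Examples 1 and 2, take $y=(y',y'')$ with $-y''\le y'\le y''$ and cost $\nu\sum_iy_i''$. The coupling constraint is $x=y'$ or $\nabla x=y'$, respectively. Then $G=\nu\|\cdot\|_1$, and Corollary 3.1 applies. In Example 1, $N_F=\{0\}$, $M_F=\ker D$, and $N_G$ is the coordinate subspace of the indices with $|D_i^T(Dx^*-e)|<\nu$. The stated independence condition is exactly $M_F\cap N_G=\{0\}$.

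In Example 3, take $\mathcal X=\{x:Cx=c\}$, $\mathcal Y=\mathbb R_+^n$, and the constraint $x=y$. Then $M_F=\{0\}$, $N_F=\operatorname{range}C^T$, and $M_G$ is the coordinate subspace of the support of $x^*$. The stated spanning condition is exactly $N_F\cap M_G=\{0\}$.

The next theorem allows both oscillating lines and planes. It shows that they are the only source of the factor $2-\alpha$ in the asymptotic rate.

**Theorem 3.3.** *For every solvable problem* (1.3) *there is $\gamma\in(0,\frac12)$, depending only on the problem and $\beta$, with the following property. Let $\alpha\in(0,2]$ and suppose that $z^k\to a$, as is always the case for $\alpha<2$. Choose $k_0$ with $\|z^{k_0}-a\|\le\epsilon_a$, where $\epsilon_a$ is the radius in* (2.7) *for $T$, and put $o:=P_{O_a}(z^{k_0}-a)$. Then*

$$\|z^{k_0+j}-a-U_\alpha^jo\|\le2(1-\gamma\alpha)^j\|z^{k_0}-a\|\qquad\forall j\ge0.\tag{3.13}$$

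*Consequently, $Qx^k\to Qx^*$ and $Ry^k\to Ry^*$ with R-linear factor at most $1-\gamma\alpha$.*

*Proof.* Convergence for $\alpha<2$ follows from (2.8) and (2.9). Let $S$ be the tangent map of $T$ at $a$. It equals $U$ on $O_a$. By (2.7) and Lemma 2.3,

$$z^{k_0+j}=a+U_\alpha^jo+h^j,\qquad h^j\perp O_a,\qquad h^{j+1}=S_\alpha h^j,\qquad h^j\to0.$$

For $p\in\operatorname{Fix}S$ and $t>0$, the sequence $\|h^j-tp\|$ is nonincreasing with limit $\|tp\|$. Squaring and letting $t\to\infty$ gives $\langle h^j,p\rangle\le0$. Thus the orbit $\{h^j\}$ lies in the closed cone

$$\mathcal C:=\{h\in O_a^\perp:\ \langle h,p\rangle\le0\ \ \forall p\in\operatorname{Fix}S\}.$$

This cone contains no nonzero fixed point of $S$. By compactness and homogeneity, there is $\tau\ge1$ with $\|h\|\le\tau\|h-Sh\|$ on $\mathcal C$. Then (2.8) gives

$$\|h^{j+1}\|\le\Big(1-\frac{\alpha(2-\alpha)}{8\tau^2}\Big)\|h^j\|.\tag{3.14}$$

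We claim that there are $\alpha_1\in(1,2)$ and $N_1$ such that $\|S_\alpha^{N_1}h\|\le\frac12\|h\|$ whenever $\alpha\in[\alpha_1,2]$ and the $S_\alpha$-orbit of $h$ lies in $\mathcal C$. Otherwise there are $\alpha^{(i)}\to2$ in $(1,2]$ and unit vectors $h_i$ whose orbits lie in $\mathcal C$ and satisfy $\|S_{\alpha^{(i)}}^ih_i\|>\frac12$. Norms are nonincreasing along these orbits. A cluster point $h$ of $\{h_i\}$ therefore satisfies $S^jh\in\mathcal C$ and $\|S^jh\|\ge\frac12$ for all $j$.

Let $\bar h\in\mathcal C\setminus\{0\}$ be a cluster point of $\{S^jh\}$. By (2.7), $a+\epsilon_a\bar h\in K$. Lemma 2.1 gives an orthogonal decomposition $\epsilon_a\bar h=p+\bar o$ with $a+p\in Z^*$ and $\bar o\in O$. As $\|p\|\le\epsilon_a$, we have $p\in\operatorname{Fix}S$, so

$$\|p\|^2=\epsilon_a\langle\bar h,p\rangle\le0.$$

Thus $p=0$ and $\bar h\in O_a$. This contradicts $\bar h\in O_a^\perp\setminus\{0\}$ and proves the claim.

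The claim and (3.14) give (3.13), with $\gamma$ defined as in (3.12). The space $O_a$ is determined by $S$: it consists of the vectors that are cluster points of their own $S$-orbits and whose orbits have Cesàro limit zero. Hence $\gamma$ depends only on $S$, and we take its minimum over the finitely many tangent maps.

Finally, $a+o$ is a cluster point of its own $T$-orbit, so $a+U_\alpha^jo\in K$ by (2.5). The last assertion follows from (3.13) and (2.6). ∎

The index $k_0$ in Theorem 3.3 may depend on $\alpha$. The following example shows that, in the presence of an oscillating plane, even the global estimate (3.10) can fail.

**Proposition 3.1.** *There is an instance of* (1.3) *with $l=n=m=2$ such that, for $\alpha=2$, $\beta=1$, and almost every $z^0$ outside the unit disk, $\|y^k-y^*\|_R$ tends to zero but is not $o(k^{-3})$.*

*Proof.* Let $\theta:=(\sqrt2-1)\pi$, and consider

$$\min\ \tfrac12y_2^2\quad\text{s.t.}\quad x=(y_1+y_2,0),\quad x\in\mathbb R(\cos\theta,\sin\theta),\quad y_1\le1,$$

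with $A=I$ and $b=0$. Its solution is $x^*=y^*=0$. Direct calculation gives

$$W_Gz=(\min\{z_1,1\},-z_2),\qquad\|y^k-y^*\|_R=\tfrac12\max\{z_1^k-1,0\}.$$

Thus $T$ is the projection onto $\{z_1\le1\}$ followed by the rotation through $2\theta$. Since $\theta/\pi$ is irrational, every orbit starting outside the closed unit disk meets $\{z_1>1\}$, where its norm strictly decreases. Hence $K$ is the closed unit disk, and $\|y^k-y^*\|_R\to0$ by (2.6).

An orbit starting outside the disk can enter it only from a point on the horizontal axis. Consider the lines whose direction angles are integer multiples of $2\theta$. None is vertical, so the $T$-preimage of such a line is contained in a rotated copy of it together with one horizontal line. By induction, the points whose orbits meet the horizontal axis lie in countably many lines. For almost every $z^0$ outside the disk, therefore, $\rho_k:=\|z^k\|>1$ for all $k$, $\rho_k\to1$, and $z_1^k>1$ infinitely often.

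Let $j<k$ be consecutive indices at which the first coordinate exceeds one, and put $\omega:=\arccos(1/\rho_k)$. Both the projection of $z^j$ and the point $z^k$ have norm $\rho_k$ and polar angle in $[-\omega,\omega]$. They differ by a rotation through $2\theta(k-j)$.

If $p$ is the integer nearest to $i\sqrt2$, where $i\ge1$ is an integer, then

$$|i\sqrt2-p|=\frac{|2i^2-p^2|}{i\sqrt2+p}\ge\frac1{4i}.$$

Taking $i=k-j$ gives $2\omega\ge\pi/(2k)$, and hence $\rho_k-1\ge\omega^2/2>1/(4k^2)$. Since $\rho_i-\rho_{i+1}\le2\|y^i-y^*\|_R$, we obtain

$$\sum_{i\ge k}\|y^i-y^*\|_R\ge\frac1{8k^2}$$

for infinitely many $k$. This excludes the rate $o(k^{-3})$. ∎

*Remark* 3.2. The proofs of Lemmas 2.1 and 3.1 and Theorem 3.1 do not use polyhedrality. Theorem 3.1(ii) therefore characterizes the convergence of Peaceman–Rachford splitting for any closed proper convex functions $F$ and $G$ on $\mathbb R^l$ with $\Omega^*\ne\emptyset$. The piecewise affine structure is needed only for the linear rates.

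## 4. Conclusions

For a solvable convex quadratic program, the deterioration of the generalized ADMM as $\alpha\to2$ is caused by oscillating lines and planes, which are detected by one matrix independent of the penalty parameter. Without oscillating planes, a final unrelaxed iteration gives global linear convergence with a rate that does not deteriorate as $\alpha\to2$. Without oscillating lines as well, the iterates themselves have this property, and local linear convergence extends past $\alpha=2$. Both conditions are exact.

Our estimates are R-linear, whereas the estimate in [14] contracts at every step for each fixed $\alpha<2$. The constants $\gamma$ and $\eta$ come from compactness arguments, and it remains open to bound them explicitly in terms of the data.

## References

[1] T. Aspelmeier, C. Charitha, and D. R. Luke, *Local linear convergence of the ADMM/Douglas–Rachford algorithms without strong convexity and application to statistical imaging*, SIAM J. Imaging Sci., 9 (2016), pp. 842–868.

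[2] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, *Optimal rates of linear convergence of relaxed alternating projections and generalized Douglas–Rachford methods for two subspaces*, Numer. Algorithms, 73 (2016), pp. 33–76.

[3] D. Boley, *Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs*, SIAM J. Optim., 23 (2013), pp. 2183–2207.

[4] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *Peaceman–Rachford splitting method converges ergodically for solving convex optimization problems*, preprint, 2025.

[5] C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal., 13 (1973), pp. 97–106.

[6] D. Davis and W. Yin, *Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions*, Math. Oper. Res., 42 (2017), pp. 783–805.

[7] L. Demanet and X. Zhang, *Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit*, Math. Comp., 85 (2016), pp. 209–238.

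[8] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[9] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[10] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson, *Optimal parameter selection for the alternating direction method of multipliers (ADMM): Quadratic problems*, IEEE Trans. Automat. Control, 60 (2015), pp. 644–658.

[11] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[12] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO Anal. Numér., 9 (1975), pp. 41–76.

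[13] D. Han, D. Sun, and L. Zhang, *Linear rate convergence of the alternating direction method of multipliers for convex composite programming*, Math. Oper. Res., 43 (2018), pp. 622–637.

[14] D. Han and X. Yuan, *Local linear convergence of the alternating direction method of multipliers for quadratic programs*, SIAM J. Numer. Anal., 51 (2013), pp. 3446–3457.

[15] B. Lemmens and O. van Gaans, *Dynamics of non-expansive maps on strictly convex Banach spaces*, Israel J. Math., 171 (2009), pp. 425–442.

[16] J. Liang, J. Fadili, and G. Peyré, *Local convergence properties of Douglas–Rachford and alternating direction method of multipliers*, J. Optim. Theory Appl., 172 (2017), pp. 874–913.

[17] B. Lins, *Convergence of iterates in nonlinear Perron–Frobenius theory*, Discrete Contin. Dyn. Syst. Ser. B, 28 (2023).

[18] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

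[19] R. D. C. Monteiro and C.-K. Sim, *Complexity of the relaxed Peaceman–Rachford splitting method for the sum of two maximal strongly monotone operators*, Comput. Optim. Appl., 70 (2018), pp. 763–790.

[20] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study, 14 (1981), pp. 206–214.

[21] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[22] M. Tao and X. Yuan, *The generalized proximal point algorithm with step size 2 is not necessarily convergent*, Comput. Optim. Appl., 70 (2018), pp. 827–839.

[23] K. van Treek, J. F. Peña, J. C. Vera, and L. F. Zuluaga, *Linear convergence and error bounds for optimization without strong convexity*, arXiv:2510.27540, 2025.

[24] W. H. Yang and D. Han, *Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems*, SIAM J. Numer. Anal., 54 (2016), pp. 625–640.
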